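\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{assu}[theo]{Assumption}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rema}[theo]{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\SX}{\mathbb X}
\newcommand{\SU}{\mathbb U}
\newcommand{\CO}{\mathcal O}
\newcommand{\Xf}{\mathbb X_{\mathrm f}}
\newcommand{\Vf}{V_{\mathrm f}}
\newcommand{\Vuc}{V^{\mathrm{uc}}_\infty}
\newcommand{\ces}{\mathrm{ces}}
\newcommand{\tl}{\tilde\ell}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{On the performance floor of economic MPC with inexact terminal costs for optimal periodic operation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
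If a steady state is optimal, a long horizon can make up for an inaccurate terminal cost in economic model predictive control. We show that periodic operation behaves differently in every problem of the following class: strictly dissipative and controllable with respect to a minimal orbit of period at least two, with a compact connected state space and continuously varying admissible inputs. The worst-case loss over a fixed number of steps has an upper limit for long horizons, which we call its floor. We identify a phase bias of the terminal cost and prove that the floor is of the same order as this bias whenever the bias is small. If the terminal set is the orbit, the non-averaged performance bound of Mair et al.\ holds if and only if the terminal cost is exact up to a constant. If $M$ steps of the Ces\`aro value iteration supply the terminal cost on the orbit or on a neighborhood of it, the floor is $O(1/M)$. Unless the stage cost is constant on the orbit, it is also at least $(\kappa-o(1))/M$ for infinitely many $M$. The constant $\kappa>0$ is explicit, depends only on the stage costs along the orbit, and is optimal for period two.
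\end{abstract}

\section{Introduction}

Economic model predictive control (EMPC) is tolerant of its terminal cost when the optimal operation is a steady state. Suitable terminal conditions give stability \cite{Amrit} and non-averaged performance bounds \cite{GruenePanin}, and approximate versions of both hold for long horizons without any terminal cost \cite{GrueneStieler}. In stabilizing MPC, the guarantees for an approximate terminal cost likewise improve with the horizon \cite{Koehler,Li}. For optimal periodic operation, terminal conditions were developed in \cite{Zanon,Dong}. Recently, Mair, Schwenkel, M\"uller and Allg\"ower proved for minimal orbits that the Ces\`aro cost of the closed loop is optimal up to an error that vanishes with the horizon \cite[Thm.~20]{Mair26}. Their terminal cost satisfies the Bellman equation exactly on the orbit. They propose to approximate it by the Ces\`aro value iteration \cite{Mair25} and point out that their performance bound is then no longer guaranteed \cite[Sec.~V]{Mair26}. The size of the actual loss is left open. Upper bounds with an error per step that does not decay with the horizon are known, for instance relative to a guiding policy \cite{Msaad}. In the other direction, particular examples show that EMPC without a terminal cost can miss the optimal orbit \cite[Ex.~4]{MuellerGruene}, \cite[Ex.~3]{SchwenkelDiscount}, which led to multi-step and discounted schemes \cite{MuellerGruene,SchwenkelLinear,SchwenkelDiscount}. These examples do not tell whether small errors matter, or in which problems. With finitely many states and inputs, for instance, a sufficiently small error causes no suboptimal decision.

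In this work we prove lower bounds that hold for each individual problem. We use the dissipativity and controllability assumptions of \cite{Mair25}, with a minimal orbit of period at least two, and add that the state space is connected and that the admissible inputs vary continuously. First, we isolate the part of the terminal error that long horizons do not remove. When this phase bias is small, the worst-case loss over a fixed number of steps has the same order, in the upper limit of long horizons. If the terminal set is the orbit, the same holds for the infinite-horizon Ces\`aro loss, so the exactness condition of \cite{Mair26} is necessary as well as sufficient. Second, we show that the $M$-th Ces\`aro iterate, used on the orbit or on a neighborhood of it, leaves a floor of order at most $1/M$. If the stage cost varies along the orbit, this order is attained for asymptotically at least half of all $M$. Along a subsequence we obtain an explicit constant that does not depend on the dynamics, and a scalar example attains it.

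The periodic asymptotics of value iteration that we use (Lemma~\ref{lem:long}) are familiar from Markov decision processes \cite{Schweitzer}, max-plus algebra \cite{Baccelli} and weak KAM theory \cite{Bernard}. We include a proof for our setting. The loss arises near states with several optimal futures, which economists call Skiba points \cite{Skiba}.

\emph{Outline:} Section~\ref{sec:scheme} describes the scheme. Section~\ref{sec:floor} bounds the loss for general terminal costs, and Section~\ref{sec:ces} treats Ces\`aro iterates. Section~\ref{sec:conclusion} concludes.

\emph{Notation:} We write $\N=\{1,2,\dots\}$, and $[k]_p$ for the remainder of $k$ modulo $p$. The classes $\mathcal K_\infty$ and $\mathcal L$ consist of the continuous, strictly increasing, unbounded functions that vanish at zero, and of the non-increasing functions that tend to zero, respectively. For a function or vector $v$, let $\osc v:=\max v-\min v$. The distance of $x$ from a set $A$ is $\|x\|_A$.

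\section{EMPC scheme with inexact terminal cost}\label{sec:scheme}

We study the system
\[
x_{k+1}=f(x_k,u_k)
\]
with constraints $x_k\in\SX\subset\R^{n_x}$, $u_k\in\SU\subset\R^{n_u}$ and stage cost $\ell$. The set $\SU^N(x)$ contains the input sequences of length $N\le\infty$ that keep all states in $\SX$ when $x_0=x$. All trajectories below are admissible in this sense. Given a terminal set $\Xf$ and a terminal cost $\Vf$, the EMPC scheme solves
\begin{equation}\label{eq:ocp}
V_N(x):=\min_{\substack{u\in\SU^N(x)\\ x_N\in\Xf}}\ \sum_{k=0}^{N-1}\ell(x_k,u_k)+\Vf(x_N)
\end{equation}
and applies the first input $\mu_N(x)$ of a minimizer. Our results hold for every choice of minimizers.

Performance is measured as in \cite{Mair26} by the Ces\`aro costs
\[
J^\ces_M(x,u):=\sum_{k=0}^{M-1}\Big(1-\frac kM\Big)\ell(x_k,u_k)
\]
and $J^\ces_\infty:=\limsup_{M\to\infty}J^\ces_M$. Their infima over admissible inputs are denoted by $V^\ces_M(x)$ and $\Vuc(x)$. The value of $J^\ces_\infty$ along the closed loop is $J^{\mathrm{cl}}_\infty(x,\mu_N)$. The function $V^\ces_M$ is the $M$-th iterate of the Ces\`aro value iteration \cite[Thm.~8]{Mair25}.

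\section{Performance floor}\label{sec:floor}

In this section, we determine which part of the terminal cost still affects the closed loop for long horizons, and how much it costs.

\subsection{Assumptions}

The first three assumptions are standard for periodic EMPC, see \cite{MuellerGruene,SchwenkelDiscount,Mair25}.

\begin{assu}[Continuity and compactness]\label{as:cont}
The sets $\SX$ and $\SU$ are compact, and $f$ and $\ell$ are continuous.
\end{assu}

Let $\varPi(j)=(z_j,w_j)\in\SX\times\SU$, $j\in\mathbb Z$, be a $p$-periodic sequence with $z_{j+1}=f(z_j,w_j)$. This orbit is \emph{minimal} if $\CO:=\{z_0,\dots,z_{p-1}\}$ has $p$ elements. Its average stage cost is $\ell_\varPi$. Indices that refer to the orbit are called \emph{phases} and are read modulo $p$.

\begin{assu}[Strict dissipativity]\label{as:diss}
There are a minimal orbit $\varPi$ of period $p\ge2$, a continuous $\lambda:\SX\to\R$ and $\alpha\in\mathcal K_\infty$ such that, for all $x\in\SX$ and $u\in\SU^1(x)$,
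\begin{align*}
\tl(x,u)&:=\ell(x,u)-\ell_\varPi+\lambda(x)-\lambda(f(x,u))\\
&\ge\alpha(\|(x,u)\|_\varPi).
\end{align*}
\end{assu}

By adding constants to $\ell$ and $\lambda$ we normalize $\ell_\varPi=0$ and $\sum_{j=0}^{p-1}\lambda(z_j)=0$. The rotated cost $\tl$ sums to zero over one period, so it vanishes on $\varPi$.

\begin{assu}[Controllability]\label{as:ctrl}
There are $\eta>0$, $n_1,n_2\in\N$ and $\rho\in\mathcal K_\infty$ with the following properties.

(a) If $x,y\in\SX$ lie within distance $\eta$ of the same $z_j$, then a trajectory of $n_1$ steps leads from $x$ to $y$ with $\|(x_k,u_k)\|_\varPi\le\rho(\max\{\|x\|_\CO,\|y\|_\CO\})$ for all $k<n_1$.

(b) Every $x\in\SX$ can be steered to within distance $\eta$ of $\CO$ in at most $n_2$ steps.
\end{assu}

Taking $x=y=z_0$ shows that $p$ divides $n_1$. The next assumption distinguishes continuous state spaces from finite ones.

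\begin{assu}[Connectedness]\label{as:conn}
The set $\SX$ is connected, and $\SU^1(\cdot)$ is lower semicontinuous: if $x^l\to x$ in $\SX$ and $u\in\SU^1(x)$, then there are $u^l\in\SU^1(x^l)$ with $u^l\to u$.
\end{assu}

The second condition holds if $f(\SX\times\SU)\subseteq\SX$. Given Assumption~\ref{as:ctrl}, it also holds for linear dynamics with polytopic constraints. We require neither invariance of the terminal set nor a decrease of the terminal cost.

\begin{assu}[Terminal conditions]\label{as:term}
The set $\Xf$ is compact with $\CO\subseteq\Xf\subseteq\SX$, and $\Vf:\Xf\to\R$ is continuous.
\end{assu}

Under these assumptions, \eqref{eq:ocp} has a minimizer for every $x\in\SX$ and every $N\ge N_0:=n_1+n_2$.

\subsection{Preliminary results}

Since the points of $\CO$ are distinct and $f$ is continuous, there is $\theta>0$, less than half the distance between any two of them, with the following property (cf.\ \cite[Lemma~15]{MuellerGruene}).

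\smallskip
\noindent(P) If $\|(x_k,u_k)\|_\varPi\le\theta$ on an interval of times $k$, then there is one phase $i$ such that $\varPi(i+k)$ is the point of the orbit closest to $(x_k,u_k)$ for all these $k$.
\smallskip

Thus a trajectory that converges to the orbit does so in one of $p$ phases, and we assign a value to each of them. Let $D_n(x,y)\in[0,\infty]$ be the least rotated cost of going from $x$ to $y$ in exactly $n$ steps, and set
\begin{align*}
h_{j,n}(x)&:=D_n(x,z_{j+n}), & h_j&:=\inf_n h_{j,n},\\
h_j^-(y)&:=\inf_n D_n(z_{j-n},y), & h&:=\min_j h_j .
\end{align*}
Steps on the orbit are free, so both sequences under the infima are non-increasing in $n$. In particular, $n$ may be restricted to multiples of $p$, which gives
\[
\sigma_{ij}:=\lim_{n\to\infty}D_{np}(z_i,z_j)=h_j(z_i)=h_i^-(z_j).
\]
This is the cost of changing from phase $i$ to phase $j$.

\begin{lemm}[Phase values]\label{lem:phase}
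Let Assumptions~\ref{as:cont}--\ref{as:conn} hold. Each $h_j:\SX\to[0,\infty]$ is continuous, $h$ is finite, and
\begin{equation}\label{eq:bellman}
h_j(x)=\min_{u\in\SU^1(x)}\tl(x,u)+h_{j+1}(f(x,u)).
\end{equation}
Moreover, $\sigma_{i+1,j+1}=\sigma_{ij}$, $\sigma_{ii}=0$, and $\sigma_{ij}>0$ for $i\ne j$.
\end{lemm}

\begin{proof}
Assumption~\ref{as:ctrl} gives $h\le N_0\max\tl$. Each $h_{i,n}$ is lower semicontinuous by Assumption~\ref{as:cont}. By \eqref{eq:split2} in the Appendix, $\min\{h_j,B\}$ is for every $B$ a uniform limit of lower semicontinuous functions. Hence $h_j$ is lower semicontinuous.

Now let $x^l\to x$ and $h_{j,n}(x)<\infty$. Applying Assumption~\ref{as:conn} $n$ times gives trajectories from $x^l$ that converge to a minimizer for $h_{j,n}(x)$. Assumption~\ref{as:ctrl}(a) extends them to $z_{j+n}=z_{j+n+n_1}$ at a cost that tends to zero. So $\limsup_l h_j(x^l)\le h_{j,n}(x)$, and the infimum over $n$ yields upper semicontinuity.

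Equation \eqref{eq:bellman} follows by separating the first step. It implies $\sigma_{ij}\le\sigma_{i+1,j+1}$, and periodicity turns this into equality. Clearly $\sigma_{ii}=0$. By (P), a trajectory from $z_i$ to $z_j$ of length $np$ and rotated cost below $\alpha(\theta)$ must have $j=i$.
\end{proof}

Define the \emph{loss} of a step and the \emph{gap} of a phase by
\[
r(x,u):=\tl(x,u)+h(f(x,u))-h(x),\qquad g_j:=h_j-h .
\]
The loss of a trajectory is the sum of the losses of its steps. We call phase $j$ \emph{optimal} at $x$ if $g_j(x)=0$. By \eqref{eq:bellman}, $\min_{u\in\SU^1(x)} r(x,u)=0$ and
\begin{equation}\label{eq:gap}
g_j(x)=\min_{u\in\SU^1(x)} r(x,u)+g_{j+1}(f(x,u)).
\end{equation}

\begin{lemm}[Ces\`aro loss]\label{lem:loss}
Let Assumptions~\ref{as:cont}--\ref{as:conn} hold. Then $\Vuc=h-\lambda$, and every $u\in\SU^\infty(x)$ satisfies
\[
J^\ces_\infty(x,u)-\Vuc(x)=\sum_{k=0}^\infty r(x_k,u_k).
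\]
\end{lemm}

\begin{proof}
Write $\tl_k:=\tl(x_k,u_k)$. Summation by parts gives
\begin{equation}\label{eq:abel}
J^\ces_M(x,u)+\lambda(x)=\frac1M\sum_{k=0}^{M-1}\big[(M-k)\tl_k+\lambda(x_{k+1})\big].
\end{equation}
If $\sum_k\tl_k=\infty$, then $J^\ces_\infty(x,u)$ and the total loss are both infinite. Otherwise (P) gives $x_k-z_{i+k}\to0$ for some $i$. Then $h(x_k)$ and the averages of $\lambda(x_k)$ tend to zero. In both cases,
\[
J^\ces_\infty(x,u)+\lambda(x)=\sum_k\tl_k=h(x)+\sum_k r(x_k,u_k).
\]
The claim follows because a trajectory with zero loss exists from every state.
\end{proof}

\begin{defi}[Performance floor]
For $K\in\N\cup\{\infty\}$, let $L_K(N)$ be the supremum over $x\in\SX$ of the loss of the first $K$ closed-loop steps under $\mu_N$. The \emph{floor} is $E_K:=\limsup_{N\to\infty}L_K(N)$.
\end{defi}

By Lemma~\ref{lem:loss}, $L_K(N)$ is the worst excess Ces\`aro cost of running the EMPC scheme for $K$ steps and continuing optimally. In particular,
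\[
L_1(N)\le L_K(N)\le L_\infty(N)=\sup_{x}\big[J^{\mathrm{cl}}_\infty(x,\mu_N)-\Vuc(x)\big].
\]
The performance bound of \cite{Mair26} gives $E_\infty=0$. We prove all lower bounds for $E_1$, so they hold for every $K$.

\begin{defi}[Phase bias]
Let $e:=\Vf+\lambda$ and
\[
c_j:=\inf_{y\in\Xf}\big[h_j^-(y)+e(y)\big].
\]
The \emph{phase bias} of the terminal conditions is $\beta:=\osc c$.
\end{defi}

Each $c_j$ is finite. It is the cost of ending the prediction after a long stay on the orbit in phase $j$. Concatenating trajectories shows
\begin{equation}\label{eq:triangle}
c_i\le\sigma_{ij}+c_j .
\end{equation}
For long horizons, the terminal conditions act only through these $p$ numbers.

\begin{lemm}[Long horizons]\label{lem:long}
Let Assumptions~\ref{as:cont}--\ref{as:term} hold and set $\phi_N(x):=\min_j[g_j(x)+c_{j+N}]$. Then $\phi_N(\SX)=[\min c,\max c]$. There is $\omega\in\mathcal L$ such that, for all $x\in\SX$ and $N\ge N_0$,
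\[
|V_N(x)-\Vuc(x)-\phi_N(x)|\le\omega(N).
\]
\end{lemm}

\begin{proof}
Since $\min_j g_j=0$, the continuous function $\phi_N$ takes values in $[\min c,\max c]$. By \eqref{eq:triangle} and Lemma~\ref{lem:phase}, $\phi_N(z_i)=c_{i+N}$. The first claim follows because $\SX$ is connected.

Put $W_N(x):=V_N(x)+\lambda(x)=\min_{y\in\Xf}[D_N(x,y)+e(y)]$. Fix $\eps>0$ and $B>N_0\max\tl+\osc e+\beta$, and take $n$ from Lemma~\ref{lem:split} in the Appendix. A minimizing $y$ has $D_N(x,y)\le B$. So for $N\ge\max\{n,N_0\}$, \eqref{eq:split1} gives
\[
W_N(x)\ge h(x)+\phi_N(x)-\eps .
\]

For the converse, choose $n'$ and, for each phase $l$, a point $y_l\in\Xf$ with $D_{n'}(z_{l-n'},y_l)+e(y_l)\le c_l+\eps$. Let $j$ attain the minimum in $\phi_N(x)$. Then $h_j(x)<B$, so \eqref{eq:split2} provides $i$ with $h_{i,n}(x)+\sigma_{ij}\le h_j(x)+\eps$. For $N\ge n+n'$, go to $z_{i+n}$, follow the orbit, and spend the last $n'$ steps going to $y_{i+N}$. With \eqref{eq:triangle}, this yields
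\begin{align*}
W_N(x)&\le h_{i,n}(x)+c_{i+N}+\eps\\
&\le h_{i,n}(x)+\sigma_{ij}+c_{j+N}+\eps\\
&\le h(x)+\phi_N(x)+2\eps .
\end{align*}
Both estimates are uniform in $x$, and each $W_N$ with $N\ge N_0$ is bounded.
\end{proof}

Let $N>N_0$, $u=\mu_N(x)$, $x^+=f(x,u)$ and $\delta(N):=2\omega(N-1)$. Dynamic programming gives $V_N(x)=\ell(x,u)+V_{N-1}(x^+)$, and therefore
\begin{equation}\label{eq:step}
|r(x,u)+\phi_{N-1}(x^+)-\phi_N(x)|\le\delta(N).
\end{equation}
We call $j$ a \emph{planned phase} at $x$ if $\phi_{N-1}(x^+)=g_{j+1}(x^+)+c_{j+N}$. For such $j$, \eqref{eq:gap} and \eqref{eq:step} give
\begin{equation}\label{eq:plan}
\begin{split}
g_j(x)&\le r(x,u)+g_{j+1}(x^+)\\
&\le\phi_N(x)-c_{j+N}+\delta(N)\le\beta+\delta(N).
\end{split}
\end{equation}

Finally, we measure how long the choice of a phase can be postponed. The \emph{margin} $m(x)$ is the second smallest of the $p$ numbers $g_j(x)$. It is continuous and vanishes exactly where two phases are optimal.

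\begin{lemm}[Decision time]\label{lem:T}
Let Assumptions~\ref{as:cont}--\ref{as:conn} hold. There is a least $T\in\N$ such that every trajectory of $T$ steps with zero loss has $m(x_T)>0$. There is also $\beta_0>0$ such that every trajectory of $T$ steps with loss at most $\beta_0$ has $m(x_T)>\beta_0$. In particular, $m>\beta_0$ on $\CO$.
\end{lemm}

\begin{proof}
The compact set $\{m=0\}$ is disjoint from $\CO$ by Lemma~\ref{lem:phase}. So there is $\alpha_0>0$ with $\tl(x,u)\ge\alpha_0$ whenever $m(x)=0$. By \eqref{eq:gap}, the margin does not decrease in a step with zero loss. A trajectory with zero loss that ends in $\{m=0\}$ therefore lies in this set, and $h$ drops by at least $\alpha_0$ in each step. Its length is at most $\max h/\alpha_0$, so $T$ exists.

The maximum of the loss and of $m(x_T)$ is continuous and positive on the compact set of trajectories of $T$ steps. Take $\beta_0$ below its minimum. The last claim follows by considering trajectories on the orbit.
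\end{proof}

\subsection{Lower and upper bounds}

The constants $T$ and $\beta_0$ do not depend on the terminal conditions. The following theorem thus shows that the floor has the order of the phase bias when this bias is small.

\begin{theo}[Performance floor]\label{thm:floor}
Let Assumptions~\ref{as:cont}--\ref{as:term} hold.

(a) We have
\[
\liminf_{N\to\infty}\sum_{k=0}^{T-1}L_1(N-k)\ge\frac{\min\{\beta,\beta_0\}}{p-1}.
\]

(b) If $T\beta<\beta_0$, then for every $K\in\N$,
\begin{equation}\label{eq:floor}
\frac{\beta}{(p-1)T}\le E_K\le T\beta .
\end{equation}

(c) If $T\beta<\beta_0$ and $\Xf=\CO$, then \eqref{eq:floor} also holds for $K=\infty$.
\end{theo}

\begin{proof}
\emph{(a)} Assume $\beta>0$ and set $\beta':=\min\{\beta,\beta_0\}$. The open interval $(\min c,\min c+\beta')$ contains at most $p-2$ of the $c_j$. It therefore has a subinterval $(s_1,s_2)$ of length at least $\beta'/(p-1)$ that contains none.

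Fix $s\in(s_1,s_2)$. By Lemma~\ref{lem:long}, there is $x_0$ with $\phi_N(x_0)=s$. Apply $\mu_N,\mu_{N-1},\dots,\mu_{N-T+1}$ in this order. The loss $R$ of the resulting trajectory is at most $\sum_{k<T}L_1(N-k)$. Summing \eqref{eq:step} gives
\[
|R+\phi_{N-T}(x_T)-s|\le\delta':=T\delta(N-T+1).
\]
Let $N$ be so large that $s+\delta'<s_2$. Then $R<s_2-\min c\le\beta_0$, so $m(x_T)>\beta_0$. Also $\phi_{N-T}(x_T)<s_2$, so a phase attaining the minimum in $\phi_{N-T}(x_T)$ has gap below $\beta_0$. This gap must be zero. Hence $\phi_{N-T}(x_T)$ is one of the $c_j$, and it is therefore at most $s_1$. We obtain $R\ge s-s_1-\delta'$. Now let $N\to\infty$ and then $s\to s_2$.

\emph{(b)} The lower bound follows from (a). Let $N$ be so large that $T(\beta+\delta(N))\le\beta_0$, and consider a closed-loop trajectory. By \eqref{eq:plan}, each step loses at most $\beta+\delta(N)$. Lemma~\ref{lem:T} then gives $m(x_k)>\beta_0$ for all $k\ge T$. For such $k$, let $i_k$ be the unique optimal phase at $x_k$. By \eqref{eq:plan}, the planned phase has gap at most $\beta_0$, so it equals $i_k$. Since $\phi_N(x_k)\le c_{i_k+N}$, \eqref{eq:plan} improves to
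\begin{equation}\label{eq:locked}
r(x_k,u_k)+g_{i_k+1}(x_{k+1})\le\delta(N).
\end{equation}
Consequently $L_K(N)\le T\beta+K\delta(N)$.

\emph{(c)} For $\Xf=\CO$ we have $c_i=\min_j[\sigma_{ij}+e(z_j)]$, so $\min c=\min e$. Lemma~\ref{lem:T} gives $\sigma_{ij}>\beta_0$ for $i\ne j$. Thus $c_i<e(z_i)$ would imply $\beta>\beta_0$, that is,
\begin{equation}\label{eq:ce}
\beta\le\beta_0\ \Longrightarrow\ c_i=e(z_i)\ \text{ for all } i .
\end{equation}
We continue the proof of (b) with $k\ge T$. The optimal prediction at $x_k$ ends in some $z_{j+N}$, and Lemma~\ref{lem:long} gives
\begin{align*}
h_{j,N}(x_k)+c_{j+N}&=V_N(x_k)+\lambda(x_k)\\
&\le h(x_k)+c_{i_k+N}+\omega(N).
\end{align*}
So $g_j(x_k)\le\beta+\omega(N)\le\beta_0$, which forces $j=i_k$. It follows that $v_k:=h_{i_k,N}(x_k)-h(x_k)$ lies in $[0,\omega(N)]$. By \eqref{eq:locked} and $m(x_{k+1})>\beta_0$, we have $i_{k+1}=i_k+1$. Shifting the prediction and appending one step on the orbit shows $v_{k+1}\le v_k-r(x_k,u_k)$. All steps from time $T$ on therefore lose at most $\omega(N)$ in total, and $L_\infty(N)\le T\beta+T\delta(N)+\omega(N)$.
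\end{proof}

For terminal equality constraints, we obtain a converse of the performance bound in \cite{Mair26}. Condition \eqref{eq:exact} below is \cite[Ass.~5]{Mair26}.

\begin{coro}[Exactness is necessary]
Let Assumptions~\ref{as:cont}--\ref{as:term} hold with $\Xf=\CO$. Then $E_\infty=0$ if and only if
\begin{equation}\label{eq:exact}
\Vf(z_j)=\ell(\varPi(j))+\Vf(z_{j+1})\quad\text{for all } j,
\end{equation}
that is, if and only if $\Vf-\Vuc$ is constant on $\CO$.
\end{coro}

\begin{proof}
On $\CO$ we have $e=\Vf-\Vuc$. Since $\tl=0$ on $\varPi$, \eqref{eq:exact} says that $e$ is constant. By \eqref{eq:ce} and the formula for $c_i$ preceding it, this is equivalent to $\beta=0$. Apply Theorem~\ref{thm:floor}(a) and (c).
\end{proof}

\begin{rema}[Immediate decisions]
Theorem~\ref{thm:floor}(a) finds a bad horizon among any $T$ consecutive large ones. If $T=1$, it applies to all large horizons. If also $p=2$ and $\beta<\beta_0$, then $L_K(N)\to\beta$ for every $K\in\N$.

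The usual argument of Aubry--Mather theory gives $T=1$ in the following case. Let $f(x,u)=u$ and $\SU=\SX$. Let $\ell$ be $C^1$ with $u\mapsto\nabla_x\ell(x,u)$ injective for each $x$, and let all steps with zero loss end in the interior of $\SX$. Two such steps $x\to y\to u$ satisfy $\nabla_u\ell(x,y)+\nabla_x\ell(y,u)=0$, so $y$ has only one continuation with zero loss. By \eqref{eq:gap}, $m(y)=0$ would give $m=0$ along all of this continuation, contradicting Lemma~\ref{lem:T}.
\end{rema}

\begin{rema}[Role of the fixed horizon]
Suppose that $\ell_\varPi$ is known and subtracted from $\ell$, and that the horizon is optimized over $N,\dots,N+p-1$. By Lemma~\ref{lem:long}, the resulting value $\min_{0\le l<p}V_{N+l}$ is within $\omega(N)$ of $\Vuc+\min c$. As in \eqref{eq:step}, each step then loses at most $\delta(N)$, whatever the phase bias is.
\end{rema}

\section{Ces\`aro iterates as terminal cost}\label{sec:ces}

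We now examine the terminal cost $\Vf=V^\ces_M$ suggested in \cite[Sec.~V]{Mair26}. It is continuous by Assumptions~\ref{as:cont} and \ref{as:conn} and Berge's maximum theorem. We write $\beta_M$ and $E^M_K$ for its phase bias and its floor. We consider the two kinds of terminal set discussed in \cite{Mair26}.

\begin{assu}[Terminal set]\label{as:set}
The set $\Xf$ does not depend on $M$. It is either $\CO$ or a compact neighborhood of $\CO$ in $\SX$, for example $\SX$ itself.
\end{assu}

\subsection{Preliminary results}

We first compare the phases of consecutive iterates. No convergence rate for $V^\ces_M$ is needed. Let $b_i(M)$ be $M$ times the number $c_i$ that belongs to $\Vf=V^\ces_M$, and let
\[
d_i(M):=b_{i-1}(M+1)-b_i(M)-\lambda(z_i).
\]

\begin{lemm}[Bias of the iterates]\label{lem:iter}
Let Assumptions~\ref{as:cont}--\ref{as:conn} and \ref{as:set} hold. Then $M\beta_M\le(p-1)\osc\lambda$ for all large $M$, and
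\begin{equation}\label{eq:mean}
\sum_{M=1}^{\bar M}\sum_{i=0}^{p-1}|d_i(M)|=o(\bar M)\quad\text{as }\bar M\to\infty .
\end{equation}
\end{lemm}

\begin{proof}
Let $U_M:=M(V^\ces_M+\lambda)$ and $U_0:=0$. By \eqref{eq:abel}, $U_M(x)$ is the minimum of $\sum_{k<M}[(M-k)\tl_k+\lambda(x_{k+1})]$. Separating the first step gives, with $x^+=f(x,u)$,
\begin{equation}\label{eq:U}
U_M(x)=\min_{u\in\SU^1(x)}M\tl(x,u)+\lambda(x^+)+U_{M-1}(x^+).
\end{equation}
Dropping the last step gives $U_{M-1}\le U_M-\min\lambda$. By definition, $b_i(M)=\inf_{y\in\Xf}[Mh_i^-(y)+U_M(y)]$.

\emph{Growth:} Let $\eps>0$. A trajectory of $p$ steps with zero rotated cost follows the orbit and has $\sum_{k<p}\lambda(x_{k+1})=0$. By compactness, there is $C\in\N$ such that all trajectories of $p$ steps satisfy $\sum_{k<p}[C\tl_k+\lambda(x_{k+1})]\ge-\eps$. Dividing the times $k\le M-C$ into blocks of length $p$ gives
\[
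U_M\ge-\eps M-(C+p)\max|\lambda| .
\]
Following the orbit gives $b_i(M)\le U_M(z_i)\le p\max|\lambda|$. Since $\min U_M\le b_i(M)$, both quantities are $o(M)$.

\emph{Shift by one step:} For $\nu\in(0,1)$, choose a trajectory of $n\ge1$ steps from $z_{i-n}$ to some $y\in\Xf$ whose rotated cost $S$ satisfies $MS+U_M(y)\le b_i(M)+\nu$. The growth estimate shows $S\to0$ as $M\to\infty$, uniformly in these choices. By (P), the last pair $(y',u')$ of the trajectory tends to $\varPi(i-1)$, and $y\to z_i$. If $\Xf$ is a neighborhood of $\CO$, then $y'\in\Xf$ for large $M$. If $\Xf=\CO$, then $y=z_i$ for large $M$. We may then replace the trajectory by the orbit itself, so again $y'\in\Xf$.

Using $h^-_{i-1}(y')\le S-\tl(y',u')$ and \eqref{eq:U} at $y'$, we obtain
\begin{align*}
b_{i-1}(M)&\le MS+\lambda(y)+U_{M-1}(y)\\
&\le b_i(M)+\nu+\osc\lambda,\\
b_{i-1}(M+1)&\le(M+1)S+\lambda(y)+U_M(y)\\
&\le b_i(M)+\nu+S+\lambda(y).
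\end{align*}
Let $\nu\to0$. Applying the first inequality at most $p-1$ times bounds $M\beta_M=\osc b(M)$ as claimed. The second gives $\limsup_M d_i(M)\le0$. So the positive parts of the $d_i(M)$ with $M\le\bar M$ sum to $o(\bar M)$. The signed sum telescopes to $\sum_i[b_i(\bar M+1)-b_i(1)]=o(\bar M)$. Together these imply \eqref{eq:mean}.
\end{proof}

The numbers $\lambda(z_j)$ are determined by the stage costs on the orbit, because they have mean zero and $\lambda(z_{j+1})-\lambda(z_j)=\ell(\varPi(j))$. Suppose that $\ell$ is not constant on $\varPi$. The least period $q$ of $j\mapsto\lambda(z_j)$ is then a divisor of $p$ with $q\ge2$. Define
\begin{equation}\label{eq:kappa}
\kappa:=\min_{1\le s<q}\ \max_{k}\ \sum_{l=1}^{s}\lambda(z_{k+l}).
\end{equation}
For fixed $s$, the sums in \eqref{eq:kappa} have mean zero over $k$. If they all vanished, $s$ would be a period. Hence $\kappa>0$. For $p=2$, we have $\kappa=|\ell(\varPi(0))-\ell(\varPi(1))|/4$.

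The lower bound in Theorem~\ref{thm:floor} contains $T$, because the cost of a wrong phase may be spread over several steps. To remove this dependence, we find states where a wrong phase already causes a definite loss in the first step. Group the phases into classes modulo $q$ and let
\[
G_i:=\min\{g_j: j\equiv i \bmod q\}.
\]
Let $m_q\ge m$ be the second smallest of $G_0,\dots,G_{q-1}$.

\begin{lemm}[Decisive states]\label{lem:decisive}
Let Assumptions~\ref{as:cont}--\ref{as:conn} hold and let $q\ge2$ divide $p$. There are $\tau>0$ and states $y$ with arbitrarily small $m_q(y)>0$ that have the following property. If $G_i(y)=0$, $j\not\equiv i\bmod q$ and $u\in\SU^1(y)$, then
\[
r(y,u)+g_{j+1}(f(y,u))\le\tau\ \Longrightarrow\ r(y,u)\ge m_q(y).
\]
\end{lemm}

\begin{proof}
The closed nonempty sets $\{G_i=0\}$ cover the connected set $\SX$, so two of them meet. Thus $m_q$ has a zero, while $m_q>\beta_0$ on $\CO$. By continuity and connectedness, $A_t:=\{0<m_q\le t\}$ is nonempty for every $t>0$. As $t$ decreases to zero, $\inf_{A_t}h$ increases to a finite limit $h^*$.

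Choose $\alpha_1>0$ with $\tl(x,u)\ge3\alpha_1$ whenever $m_q(x)\le\beta_0$. Then choose $\tau\le\min\{\alpha_1,\beta_0\}$ with $\inf_{A_\tau}h>h^*-\alpha_1$. For each $t\le\tau$ there is $y\in A_t$ with $h(y)\le h^*+\alpha_1$. We show that these states have the claimed property.

Let $i,j,u$ satisfy the premise and put $y^+:=f(y,u)$. Then
\[
h(y^+)=h(y)+r(y,u)-\tl(y,u)\le h^*-\alpha_1,
\]
so $y^+\notin A_\tau$. If $m_q(y^+)=0$, then two of the $G_l$ vanish at $y^+$. If $m_q(y^+)>\tau$, then $G_{j+1}(y^+)\le\tau$ forces $G_{j+1}(y^+)=0$. In both cases there is $j'\not\equiv i\bmod q$ with $g_{j'+1}(y^+)=0$. By \eqref{eq:gap}, $m_q(y)\le g_{j'}(y)\le r(y,u)$.
\end{proof}

\subsection{Order of the floor}

We can now state how many Ces\`aro iterations a given performance requires when the horizon is long.

\begin{theo}[Floor of the Ces\`aro iterates]\label{thm:ces}
Let Assumptions~\ref{as:cont}--\ref{as:conn} and \ref{as:set} hold.

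(a) For all large $M$ and all $K\in\N$,
\[
E^M_K\le\frac{T(p-1)\osc\lambda}{M}.
\]
If $\Xf=\CO$, this also holds for $K=\infty$.

(b) If $\ell$ is not constant on $\varPi$, there is $C>0$ such that $E^M_1\ge C/M$ on a set of integers $M$ of lower density at least $1/2$.

(c) If $\ell$ is not constant on $\varPi$, then with $\kappa$ from \eqref{eq:kappa},
\[
\limsup_{M\to\infty}\ M E^M_1\ge\kappa .
\]
\end{theo}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:iter} and Theorem~\ref{thm:floor}. For $\nu>0$, call $M$ \emph{$\nu$-regular} if $|d_i(M)|\le\nu$ for all $i$. By \eqref{eq:mean}, such $M$ have density one.

\emph{(b)} Let $4\nu>0$ be the oscillation of $\lambda$ on $\CO$. If $M$ is $\nu$-regular, then $\osc b(M)+\osc b(M+1)\ge2\nu$. Hence $M\beta_M\ge\nu$ on a set of lower density at least $1/2$. Since $\beta_M\to0$, Theorem~\ref{thm:floor}(b) gives the claim.

\emph{(c)} Fix $0<\kappa_1<\kappa_2<\kappa$ and $\nu>0$ with $\kappa-2q\nu>\kappa_2$. Take a state $y$ from Lemma~\ref{lem:decisive} with $t:=m_q(y)$ small. Choose $i$ with $G_i(y)=0$ and $j\not\equiv i\bmod q$ with $g_j(y)=t$. Put $s:=[j-i]_q$. We now choose $M$ and $N$ so that the controller prefers phase $j$ to every phase in the class of $i$.

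\emph{Choice of $M$:} Only $o(1/t)$ integers up to $\kappa_2/t$ fail to be $\nu$-regular. So for small $t$, the interval $[\kappa_1/t,\kappa_2/t]$ contains $q$ consecutive $\nu$-regular integers $M_0,\dots,M_0+q-1$. Set $\bar b_k:=\min\{b_{k'}:k'\equiv k\bmod q\}$. Since $\lambda(z_k)$ has mean zero, there is a $q$-periodic sequence $\Lambda$ with $\Lambda_{k-1}-\Lambda_k=\lambda(z_k)$. Regularity gives, for all $k$ and $0\le l<q$,
\[
\big|\bar b_{k-l}(M_0+l)-\Lambda_{k-l}-\bar b_k(M_0)+\Lambda_k\big|\le q\nu .
\]
Let $k_0$ maximize $\bar b_k(M_0)-\Lambda_k$. By \eqref{eq:kappa}, there is $0\le l<q$ such that $k_1:=k_0-l$ satisfies $\Lambda_{k_1}-\Lambda_{k_1+s}\ge\kappa$. Put $M:=M_0+l$. The last display for $k=k_0$ and $k=k_0+s$ yields
\begin{equation}\label{eq:adv}
\bar b_{k_1}(M)-\bar b_{k_1+s}(M)\ge\kappa-2q\nu>\kappa_2\ge Mt .
\end{equation}

\emph{Choice of $N$:} Fix the residue of $N$ modulo $p$ so that $j+N\equiv k_1+s\bmod q$ and $b_{j+N}(M)=\bar b_{k_1+s}(M)$. By \eqref{eq:adv}, every $i'\equiv i\bmod q$ satisfies
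\[
\phi_N(y)\le t+\frac{\bar b_{k_1+s}(M)}{M}<\frac{\bar b_{k_1}(M)}{M}\le c_{i'+N}.
\]
Let $N\to\infty$ in this residue class, with $y$ and $M$ fixed. For large $N$, \eqref{eq:plan} shows that a planned phase $j'$ at $y$ is not in the class of $i$, since its gap would be negative. With $u=\mu_N(y)$, \eqref{eq:plan} also gives
\[
r(y,u)+g_{j'+1}(f(y,u))\le\beta_M+\delta(N).
\]
By Lemma~\ref{lem:iter}, $\beta_M<\tau$ if $t$ is small. Lemma~\ref{lem:decisive} then gives $r(y,u)\ge t\ge\kappa_1/M$ for all large $N$ in the class. So $ME^M_1\ge\kappa_1$. Finally, $M\to\infty$ as $t\to0$, and $\kappa_1<\kappa$ was arbitrary.
\end{proof}

\subsection{Example}

We show that the density in Theorem~\ref{thm:ces}(b) cannot be increased and that the constant in (c) is optimal for $p=2$. Let $f(x,u)=u$, $\SX=\SU=[-1,1]$ and
\[
\ell(x,u)=1+xu+a(u-x),\qquad a>0 .
\]
With $\lambda(x)=ax$, the rotated cost $\tl(x,u)=1+xu$ is nonnegative and vanishes only at $(1,-1)$ and $(-1,1)$. Hence Assumptions~\ref{as:cont}--\ref{as:conn} hold with $\CO=\{1,-1\}$, $n_1=2$ and $n_2=1$. We have $\kappa=a$, $h(x)=1-|x|$, and $r(x,u)=xu+|x|$ for $u=\pm1$.

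Let $\Xf=\CO$ and suppose that $\eps:=|e(1)-e(-1)|<2$. Consider any horizon $N\ge1$. Among input sequences with entries $\pm1$, repeating a sign adds $2$ to the rotated cost and saves at most $\eps$ at the end. So the best such sequences alternate. The cost is affine in each of $u_0,\dots,u_{N-2}$. A minimizer with an entry in $(-1,1)$ would therefore produce two minimizing sign sequences that differ in exactly one of these entries, and they cannot both alternate. Thus $\mu_N(x)$ minimizes
\[
xu+e\big((-1)^{N-1}u\big)\quad\text{over } u=\pm1,
\]
and the closed loop follows the orbit after one step. The first step loses $2|x|$ for all $x$ on one side of the origin with $2|x|<\eps$, and nothing if $2|x|>\eps$. Consequently,
\[
L_K(N)=\eps\quad\text{for all }N\in\N,\ K\in\N\cup\{\infty\}.
\]

For $\Vf=V^\ces_M$ we have $e=U_M/M$. The cost defining $U_M$ is also affine in each input, so \eqref{eq:U} can be evaluated with $u=\pm1$.

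For $a=2$, induction gives $U_M(1)=-2$ and $U_M(-1)=0$ for all $M\ge1$. Hence, for all $M\ge2$ and every horizon $N$,
\[
\sup_{x\in\SX}\big[J^{\mathrm{cl}}_\infty(x,\mu_N)-\Vuc(x)\big]=\frac2M=\frac\kappa M .
\]
Scaling $\ell$ gives equality in Theorem~\ref{thm:ces}(c) for every non-constant pair of costs on an orbit of period two.

For $a=1$, induction gives $U_M(\pm1)=\mp1$ for odd $M$ and $U_M(\pm1)=0$ for even $M$. The floor is $2/M$ for odd $M\ge3$ and zero for even $M$. So the density $1/2$ is attained, and the upper limit in (c) cannot be replaced by a lower limit.

\section{Conclusion}\label{sec:conclusion}

We studied inexact terminal costs for strictly dissipative, controllable problems with a minimal periodic orbit, a connected state space and continuously varying admissible inputs. In each such problem, a small phase bias causes a worst-case loss of the same order at arbitrarily long horizons. For terminal equality constraints, this makes exactness of the terminal cost necessary for the bound of \cite{Mair26}. For the Ces\`aro value iteration, the floor is $O(1/M)$ and not $o(1/M)$ whenever the stage cost varies along the orbit. Our infinite-horizon upper bounds cover terminal equality constraints only, and we have shown $\kappa$ to be optimal only for period two.

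\appendix

The following lemma is a form of the standard turnpike argument.

\begin{lemm}[Splitting at the orbit]\label{lem:split}
Let Assumptions~\ref{as:cont}--\ref{as:ctrl} hold. For all $B,\eps>0$ there is $n\in\N$ with the following properties. If $N\ge n$ and $D_N(x,y)\le B$, then
\begin{equation}\label{eq:split1}
\min_i\big[h_{i,n}(x)+h^-_{i+N}(y)\big]\le D_N(x,y)+\eps .
\end{equation}
Moreover,
\begin{equation}\label{eq:split2}
h_j(x)\le\min_i\big[h_{i,n}(x)+\sigma_{ij}\big]\le h_j(x)+\eps,
\end{equation}
where the first inequality always holds and the second holds if $h_j(x)<B$.
\end{lemm}

\begin{proof}
Choose $\eta'\in(0,\eta]$ so small that the trajectories of Assumption~\ref{as:ctrl}(a) between points within distance $\eta'$ of the same $z_j$ have rotated cost at most $\eps/2$. Take an integer $n'>B/\alpha(\eta')$ and put $n:=n'+n_1$.

A minimizing trajectory for $D_N(x,y)$ satisfies $\|x_k-z_{i+k}\|\le\eta'$ for some $k<n'$ and some $i$. Extend its first $k$ steps by $n_1$ steps from $x_k$ to $z_{i+k}$. Precede its remaining steps by $n_1$ steps from $z_{i+k}$ to $x_k$. Since $p$ divides $n_1$, the costs of these two trajectories bound $h_{i,n}(x)$ and $h^-_{i+N}(y)$ from above. This proves \eqref{eq:split1}.

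The first inequality in \eqref{eq:split2} follows by concatenating trajectories whose lengths are multiples of $p$. For the second, apply \eqref{eq:split1} with $y=z_j$ and let $N\to\infty$ through multiples of $p$.
\end{proof}

\end{document}
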